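\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Time-Entanglement QKD: The Secret Key Capacity\\ of Direct Detection at High Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-entanglement quantum key distribution (QKD), one photon can carry many key bits, and the source can fill far more optical modes than the detector can tell apart. This paper determines how much key per second such a link can deliver at high loss. Alice may use any source and ideal equipment. Eve passively collects all the lost light. Public discussion is two-way and unlimited. Bob detects the light directly, and the noise of his detector is trusted. For Gaussian jitter of standard deviation $\sigma$, any fixed dark count rate $\nu>0$, no downtime, and long frames, the secret key capacity is $(1+o(1))\,\eta/(2\sqrt{\pi}\sigma)$ nats per second as the transmissivity $\eta$ tends to zero. A downtime $d$ lowers the coefficient of $\eta$ by a fraction of at most $2\sqrt{\nu d}$. The proof rests on a formula that holds for every detector with finitely many input slots and dark counts in each. The coefficient of $\eta$ is the supremum, over input intensities, of the trace of the detector's Fisher information matrix in shot-noise units. Bright twin beams with reverse reconciliation approach this value.
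\end{abstract}

%%------------------------------------------------------------------
\section{Introduction}

Quantum key distribution (QKD) lets Alice and Bob turn optical signals and a public conversation into a key that an eavesdropper, Eve, does not know. Over a long link, only a small fraction $\eta$ of the light reaches Bob. Time-entanglement QKD (TE-QKD) tries to make up for this loss by drawing many key bits from the arrival time of each surviving photon. Its purpose is a high key rate at long distance~\cite{DS}.

Three detector impairments stand in the way. Jitter adds a random error to each time tag, dark counts create tags without photons, and downtime blinds the detector after each tag. Birnie, Cheng, and Soljanin~\cite{BCS} studied the rate loss that these impairments cause under time binning. Boutros and Soljanin~\cite{BS} analyzed a frame of length $T$ that holds one photon pair, with Gaussian jitter of variance $\sigma^2$ on both sides. They showed that it yields about $\frac12\log\frac{T^2}{4\pi e\sigma^2}$ nats when Eve hears only the public discussion, and they designed reconciliation codes. They left dark counts and downtime for future work. Recent papers treat the diversity order of reconciliation codes~\cite{ALB} and detailed noise models for time-bin protocols~\cite{BMH}.

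These works evaluate given sources and protocols. They do not say how much key per second the detector allows. The number of bits per photon grows without bound with the frame length, but the photons then become rare. One could instead raise the brightness, shape the pulses, change the photon statistics, or reconcile interactively. A limit must cover all these options. It must also account for the lost light, which can tell Eve a great deal about the light that was not lost.

The known limits of this kind count optical modes. Takeoka, Guha, and Wilde~\cite{TGW} showed that the key per mode is $\cO(\eta)$. Pirandola, Laurenza, Ottaviani, and Banchi~\cite{PLOB} found the exact value $-\log(1-\eta)$, which reverse reconciliation achieves~\cite{PGBL}. Pan \emph{et al.}~\cite{Pan} gave bounds for the case where Eve collects only part of the lost light. Kochman, Wang, and Wornell~\cite{KWW} studied the key per photon under direct detection with perfectly resolved slots. A bound per mode grows with the optical bandwidth and takes no account of jitter. Once detector noise is included, one faces key agreement with two-way discussion, for which no general capacity formula is known~\cite{Maurer,AC,GA}.

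This paper solves the problem to first order in $\eta$, for direct detection with trusted noise and a positive dark count rate. The number of optical modes is replaced by a quantity that depends only on the detector. For Gaussian jitter without downtime, this quantity is $1/(2\sqrt{\pi}\sigma)$ per second. The capacity is then asymptotic to $0.407\,\eta/\sigma$ bits per second, even with unlimited optical power and bandwidth.

The upper bound uses the auxiliary receiver method of Gohari and Anantharam~\cite{GA}. The new step is the choice of that receiver. We resample Bob's photon numbers from their posterior law, add them to Eve's, and pass the sum through gamma noise. The sample and the true value are exchangeable, and this makes the bound computable for an arbitrary detector.

Sec.~\ref{sec:notation} fixes the notation and lists the results, and Sec.~\ref{sec:model} defines the channels. Sec.~\ref{sec:cost} bounds what one channel use can add to the key. Sec.~\ref{sec:rate} derives an achievable rate. Sec.~\ref{sec:capacity} shows that the two bounds meet and evaluates them for Gaussian jitter.

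%%------------------------------------------------------------------
\section{Notation and Main Contributions}\label{sec:notation}

Logarithms are natural, $\N=\{0,1,\dots\}$, and $D(\cdot\|\cdot)$ is the relative entropy. The density of $\mathcal{N}(0,s^2)$ is $f_s$, so $\int f_s^2=1/(2\sqrt{\pi}s)$. For $a,n\in\N^k$ and $j\in\,]0,\infty[^k$, let
\[
W(n|a)=\prod_{i=1}^k\binom{a_i}{n_i}\eta^{n_i}(1-\eta)^{a_i-n_i},
\qquad
p_n(j)=\prod_{i=1}^k\frac{j_i^{n_i}e^{-j_i}}{n_i!}.
\]
The function $p_n(j)$ is a Poisson law in $n$ and a gamma density in $j$. We write $\psi=\Gamma'/\Gamma$ for the digamma function.

In all our results, Eve passively holds the lost light, Bob uses direct detection with trusted noise, and Alice is unrestricted. The contributions are as follows.
\begin{itemize}
\item For every detector $V$ with finitely many input slots and dark counts in each, the two-way secret key capacity is $\eta\,\cM(V)+o(\eta)$, where $\cM(V)$ is defined in (\ref{eq:M}), see Theorem~\ref{th:general}.
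\item With Gaussian jitter and unlimited power and bandwidth, the capacity per second of frames of length at least $\sigma$ is at most an absolute constant times $\eta/((1-\eta)\sigma)$. This holds at every loss, with or without dark counts, see Proposition~\ref{prop:allloss}.
\item With Gaussian jitter, dark count rate $\nu>0$, and no downtime, the capacity per second is asymptotic to $\eta/(2\sqrt{\pi}\sigma)$ for high loss and long frames. Downtime $d$ multiplies this value by a factor between $(\sqrt{1+\nu d}-\sqrt{\nu d})^2$ and $1$, see Theorem~\ref{th:jitter}.
\end{itemize}

%%------------------------------------------------------------------
\section{Lossy Channel Model}\label{sec:model}

\emph{The frame channel.} Alice chooses any finite multiset of emission times in $[0,T]$. Independently, each photon goes to Bob with probability $\eta\in\,]0,1[$. Otherwise it goes to Eve, who learns its exact time. Bob's photons are shifted by independent $\mathcal{N}(0,\sigma^2)$ jitters and merged with an independent Poisson process of dark counts of rate $\nu$. Events outside $[0,T]$ are lost. The detector is ready at time $0$. When ready, it records the next event and then stays down for a time $d\ge0$. Bob's output $Y$ is the set of recorded times. The noise is trusted, meaning that Eve sees neither the jitters nor the dark counts.

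\emph{The slot channel.} Alice chooses photon numbers $a\in\N^k$ for $k$ slots. The vector $N\sim W(\cdot|a)$ reaches Bob, and Eve observes $E=a-N$. Bob observes $Y\sim V(\cdot|N)$. The \emph{detector} $V$ is any Markov kernel from $\N^k$ to a standard Borel space. It may mix the slots and need not be linear. We write $V(y|n)$ for its densities with respect to a common dominating measure. We say that $V$ \emph{has dark counts} if it first adds independent Poisson variables of some mean $\nu_0>0$ to the $k$ counts and then applies another kernel $V_0$.

For a random input $N$ to the detector, define
\[
\rho_i=\frac{\Var(\E[N_i|Y])}{\Var(N_i)}\in[0,1],
\]
with $\rho_i=0$ if $N_i$ is constant. Let $\tau_V(\mu)$ be the value of $\sum_i\rho_i$ when the $N_i$ are independent Poisson variables with means $\mu_i$. Set
\begin{equation}\label{eq:M}
\cM(V)=\sup_{\mu\in]0,\infty[^k}\tau_V(\mu)\ \le\ k.
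\end{equation}
For Poisson inputs, the score of $\mu_i$ is $\E[N_i|Y]/\mu_i-1$. Hence $\rho_i$ is the Fisher information about $\mu_i$ in $Y$, divided by its value $1/\mu_i$ for an ideal counter. We regard $\cM(V)$ as the number of modes that the detector resolves.

\emph{Protocols.} Alice and Bob have independent private randomness and use a channel $n$ times. Before, between, and after the uses, they exchange public messages. Each input may depend on everything Alice knows. They end with keys $K_A,K_B$ in a finite set $\cK$. The protocol is $\epsilon$-secure if $\pr(K_A\ne K_B)\le\epsilon$ and, in total variation, $K_A$ is within $\epsilon$ of being uniform and independent of Eve's outputs and the messages. The secret key capacity is the supremum of the rates $\frac1n\log|\cK|$ achievable with $n\to\infty$ and $\epsilon\to0$. We denote it by $C(\eta,T)$ for the frame channel and by $C_V(\eta)$ for the slot channel.

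Our theorems concern these classical channels, but the channels also describe quantum sources. Suppose that Eve measures the arrival times at her port of the beam splitter. The times at the two ports together determine those at the input. Thus nothing changes if the input is measured first and the outcome is given to Alice, after which her quantum memory acts as private randomness. The upper bounds therefore cover every entangled source and every detector on Alice's side. They also cover a stronger Eve. The lower bounds use twin beams whose idler photons Alice counts exactly. Eve's state is then diagonal in photon number, so she loses nothing by measuring it. Receivers with a local oscillator, a spectrometer, or other optical processing are outside the model.

%%------------------------------------------------------------------
\section{Cost of a Channel Use Under Two-Way Discussion}\label{sec:cost}

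Consider a channel $P(y,e|a)$. Attach a fictitious output $J$ through a kernel $P(j|a,y,e)$, and choose reference kernels $R(j|a)$, $Q_B(y|j)$, and $Q_E(j|e)$. The \emph{cost} of the input $a$ is
\begin{equation}\label{eq:cost}
c(a)=\E\log\frac{P(Y,J|a)}{R(J|a)\,Q_B(Y|J)}+\E\log\frac{P(J|a,Y,E)}{Q_E(J|E)}.
\end{equation}
Both terms are relative entropies. With product kernels, costs therefore add over finitely or countably many parallel channels. The next lemma is a variational form of the bound in~\cite{GA}. We include its proof.

\begin{lemma}\label{lem:aux}
An $\epsilon$-secure protocol with inputs $A^{(1)},\dots,A^{(n)}$ satisfies
\[
(1-2\epsilon)\log|\cK|\le\sum_{t=1}^n\E\,c(A^{(t)})+2\log2.
\]
\end{lemma}

\begin{proof}
At any stage, let $G_A$ and $G_B$ be everything known to Alice and Bob, including all their private randomness. Let $F$ be the messages, and let $\mathbf{E},\mathbf{J}$ be the outputs $E,J$ so far. Define
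\[
\Phi=I(G_A;G_B|\mathbf{J},F)+I(G_A,G_B;\mathbf{J}|\mathbf{E},F).
\]
Initially $\Phi=0$. A new message is a function of $G_A$ or of $G_B$, so by the chain rule it increases neither term.

Now consider a channel use with input $A$, a function of $G_A$. A conditional mutual information is at most the relative entropy to any law with the corresponding conditional independence. For the first term, use the law
\[
P_{\mathbf{J}F}\,P_{G_A|\mathbf{J}F}\,P_{G_B|\mathbf{J}F}\,R(J|A)\,Q_B(Y|J),
\]
under which $G_A$ and $(G_B,Y)$ are independent given $(\mathbf{J},J,F)$. For the second term, use $P_{\mathbf{J}|\mathbf{E}F}\,Q_E(J|E)$ as the conditional law of $(\mathbf{J},J)$. The new outputs depend on the past only through $A$. Hence the two terms grow by at most the averages of the two terms of (\ref{eq:cost}). At the end, $\Phi\le\sum_t\E\,c(A^{(t)})$. Moreover,
\[
H(K_A|\mathbf{E},F)\le I(K_A;\mathbf{J}|\mathbf{E},F)+H(K_A|\mathbf{J},F)\le\Phi+H(K_A|K_B).
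\]
Fano's inequality gives $H(K_A|K_B)\le\epsilon\log|\cK|+\log2$. Applied to a maximal coupling of $K_A$ with an ideal key, it also gives $H(K_A|\mathbf{E},F)\ge(1-\epsilon)\log|\cK|-\log2$.
\end{proof}

We now choose the kernels for the slot channel. Given $a$ and $Y$, draw $N'$ from the conditional law of $N$, independently of $N$. Put $S=N'-N$, and draw $J$ from the gamma density $p_{E+N'}=p_{a+S}$. The reference kernels are
\[
R(j|a)=p_a(j),\qquad
Q_B(y|j)=\sum_nV(y|n)\,p_n(\eta j),\qquad
Q_E(j|e)=(1-\eta)^k\,p_e((1-\eta)j).
\]

\begin{lemma}\label{lem:cost}
With these kernels, the following hold for every $a\in\N^k$.\\
a) For the ideal counter $Y=N$, we have $c(a)\le-k\log(1-\eta)$.\\
b) For every detector and every $\eta\le1/2$,
\begin{equation}\label{eq:costbound}
c(a)\le\eta\Big[\sum_{i=1}^k\rho_i+K_0k^2\big(\eta+b^{-1/2}\big)\Big].
\end{equation}
Here $b=1+\min_ia_i$, the $\rho_i$ are computed for $N\sim W(\cdot|a)$, and $K_0$ is an absolute constant.
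\end{lemma}

\begin{proof}
Fix $a$. Regrouping (\ref{eq:cost}) gives $c(a)=c_1+c_2$, where
\[
c_1=\E\log\frac{P(Y|a)\,P(J|a,Y,E)}{Q_B(Y|J)\,Q_E(J|E)},
\qquad
c_2=\E\,D(P_{J|Y}\|p_a).
\]

\emph{The term $c_1$.} The splitting property of the Poisson law reads
\[
p_n(\eta j)\,p_e((1-\eta)j)=W(n|e+n)\,p_{e+n}(j).
\]
The numerator and the denominator in $c_1$ are therefore
\begin{align*}
P(y|a)P(j|a,y,e)&=\sum_nV(y|n)\,W(n|a)\,p_{e+n}(j),\\
Q_B(y|j)Q_E(j|e)&=(1-\eta)^k\sum_nV(y|n)\,W(n|e+n)\,p_{e+n}(j).
\end{align*}
The terms of the first sum are proportional to the law of $N'$ given $(Y,E,J)=(y,e,j)$. By the log-sum inequality,
\begin{align*}
c_1+k\log(1-\eta)&\le\E\log\frac{W(N'|a)}{W(N'|a+S)}\\
&=\sum_i\E\left[\log\frac{a_i!}{(a_i+S_i)!}+\log\frac{(a_i-N_i)!}{(a_i-N'_i)!}-S_i\log(1-\eta)\right].
\end{align*}
Given $Y$, the vectors $N$ and $N'$ are independent and identically distributed. So the last two terms have mean zero, and $S$ is symmetric given $Y$. For an integer $0\le s\le a_i$, the inequality $\log(u/v)\ge2(u-v)/(u+v)$, valid for $u\ge v>0$, gives
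\[
\frac12\log\frac{(a_i+s)!\,(a_i-s)!}{(a_i!)^2}
=\frac12\sum_{m=1}^s\log\frac{a_i+m}{a_i+1-m}\ge\frac{s^2}{2a_i+1}.
\]
Since $\E S_i^2=2\,\E\Var(N_i|Y)=2a_i\eta(1-\eta)(1-\rho_i)$, we obtain
\begin{equation}\label{eq:c1}
c_1\le\sum_i\left[-\log(1-\eta)-\frac{2a_i}{2a_i+1}\,\eta(1-\eta)(1-\rho_i)\right].
\end{equation}
If $Y=N$, then $S=0$ and $c_2=0$, which proves a). For $\eta\le1/2$, we have $-\log(1-\eta)\le\eta+\eta^2$, so each bracket in (\ref{eq:c1}) is at most $\eta(\rho_i+2\eta+1/b)$.

\emph{The term $c_2$.} All implied constants below are absolute. Put $b_i=a_i+1$ and $U_i=S_i/\sqrt{b_i}$. Let $\mathcal{G}$ be the event that the Euclidean norm $|U|$ is at most $1/4$. By convexity and the bound $D\le\chi^2$,
\begin{equation}\label{eq:split}
c_2\le\E\big[\pr(\mathcal{G}|Y)\,\chi^2(P_{J|Y,\mathcal{G}}\|p_a)\big]
+\E\big[1_{\mathcal{G}^c}\,D(p_{a+S}\|p_a)\big].
\end{equation}
Coordinate $i$ contributes $\int_0^{S_i}u\,\psi'(b_i+u)\,du$ to $D(p_{a+S}\|p_a)$, and $\psi'(z)\le2/z$ for $z\ge1$. This contribution is at most $2U_i^2$ if $S_i\ge-b_i/2$. Otherwise it is at most $2b_i\log b_i\le32U_i^4$. Hence the second term of (\ref{eq:split}) is $\cO(\E|U|^4)$.

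For the first term, let $S$ and $\tilde S$ be independent, each with the law of $S$ given $(Y,\mathcal{G})$. This law is symmetric. Integrating over $j$ yields
\[
1+\chi^2(P_{J|Y,\mathcal{G}}\|p_a)
=\E\prod_i\frac{\Gamma(b_i+S_i+\tilde S_i)\,\Gamma(b_i)}{\Gamma(b_i+S_i)\,\Gamma(b_i+\tilde S_i)}.
\]
The logarithm of factor $i$ is $\int_0^{S_i}\!\int_0^{\tilde S_i}\psi'(b_i+u+v)\,dv\,du$. In this integral $|u+v|\le\sqrt{b_i}/2$, so the integrand is $b_i^{-1}(1+\cO(b^{-1/2}))$. The product therefore equals
\[
1+\langle U,\tilde U\rangle+\cO\big(b^{-1/2}|U||\tilde U|+|U|^2|\tilde U|^2\big).
\]
The inner product has mean zero by symmetry. Jensen's inequality bounds the mean of the remainder by a constant times $\E[b^{-1/2}|U|^2+|U|^4\mid Y,\mathcal{G}]$. Thus
\[
c_2=\cO\big(b^{-1/2}\,\E|U|^2+\E|U|^4\big).
\]
The binomial moments give $\E U_i^2\le2\eta$ and $\E U_i^4\le16(3\eta^2+\eta/b)$. So $c_2=\cO(k^2\eta(\eta+b^{-1/2}))$, which proves b).
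\end{proof}

Part a) is the bound of~\cite{PLOB} for a photon-counting receiver. Inequality (\ref{eq:c1}) subtracts from it a term proportional to the error with which $Y$ and $a$ determine Bob's photon numbers.

%%------------------------------------------------------------------
\section{Rate of Reverse Reconciliation with Twin Beams}\label{sec:rate}

Suppose that Alice draws independent inputs from a law of finite entropy. Bob sends a hash of his quantized outputs, from which Alice recovers them, and both apply privacy amplification. This achieves every rate below $I(A;Y)-I(E;Y)$~\cite{Maurer,AC}.

Fix $\mu\in\,]0,\infty[^k$ and let $M=\lceil\eta^{-1/2}\rceil$. Independently for each slot, let $\Theta_i$ have the gamma law with shape $M$ and mean $\mu_i$. Given $\Theta_i$, let $A_i$ be Poisson with mean $\Theta_i/\eta$. This is the photon number law of $M$ two-mode squeezed vacua, each of mean photon number $\mu_i/(\eta M)$ per beam. Given $\Theta$, the counts $N_i$ and $E_i$ are independent Poisson variables with means $\Theta_i$ and $(1-\eta)\Theta_i/\eta$.

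\begin{lemma}\label{lem:rate}
For this source and every detector,
\[
I(A;Y)-I(E;Y)\ge\eta\sum_{i=1}^k\left[\frac{\Var(\E[N_i|Y])}{\mu_i}-\xi(\eta,\mu_i)\right].
\]
The function $\xi$ depends neither on $k$ nor on the detector, and $\xi(\eta,\mu_i)\to0$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Both $\Theta-A-Y$ and $E-\Theta-Y$ are Markov chains. Hence
\begin{align}
I(A;Y)-I(E;Y)&=I(A;Y|\Theta)+I(\Theta;Y|E)\label{eq:two}\\
&\ge\sum_i\big[I(A_i;Y|\Theta_i)+I(\Theta_i;Y|E_i)\big],\nonumber
\end{align}
where the inequality uses the independence of the slots. Fix $i$ and put
\[
\Delta=\E[N_i|Y,\Theta_i]-\Theta_i,\qquad
\Delta'=\E[N_i|Y,E_i]-\E[N_i|E_i].
\]
Both $\E\Delta^2$ and $\E\Delta'^2$ are at least $\Var(\E[N_i|Y])-\Var(\Theta_i)$, and $\Var(\Theta_i)=\mu_i^2/M$.

Among laws with a given mean, an exponential tilt minimizes the relative entropy. So a law of mean $m+x$ has relative entropy at least $x^2/(2(m+|x|))$ from the Poisson law of mean $m$. Given $\Theta_i$, observing $Y$ moves the mean of $A_i$ by $\Delta$. Therefore
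\begin{equation}\label{eq:half1}
I(A_i;Y|\Theta_i)\ge\frac\eta2\,\E\frac{\Delta^2}{\Theta_i+\eta|\Delta|}.
\end{equation}

Given $E_i$, the law of $\Theta_i$ is gamma with shape $s=M+E_i$ and rate $\beta=M/\mu_i+(1-\eta)/\eta$. Given also $N_i$ and $Y$, it has shape $s+N_i$ and rate $\beta+1$. Observing $Y$ thus multiplies its mean by $1+r$, where $r=\beta\Delta'/((\beta+1)s)$. Such a change costs a relative entropy of at least $s(r-\log(1+r))\ge sr^2/(2(1+|r|))$. Therefore
\begin{equation}\label{eq:half2}
I(\Theta_i;Y|E_i)\ge\frac\eta2\Big(\frac{\beta}{\beta+1}\Big)^2\,\E\frac{\Delta'^2}{\eta s+\eta|\Delta'|}.
\end{equation}

By Jensen's inequality, the fourth moments of $\Delta$ and $\Delta'$ are bounded in terms of $\mu_i$ alone. So $\Delta^2$ and $\Delta'^2$ are uniformly integrable over all detectors. As $\eta\to0$, we have $\beta\to\infty$, and the denominators inside the two expectations tend to $\mu_i$ in probability, again uniformly. Each of (\ref{eq:half1}) and (\ref{eq:half2}) is thus at least $\frac\eta2[\Var(\E[N_i|Y])/\mu_i-o(1)]$, with the stated uniformity.
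\end{proof}

The two terms of (\ref{eq:two}) each supply half of the bound. For a Poisson source, $\Theta$ is constant and the second term vanishes. Thus photon bunching contributes key, even though it correlates Bob's light with Eve's.

%%------------------------------------------------------------------
\section{Secret Key Capacity at High Loss}\label{sec:capacity}

\subsection{Arbitrary Detectors}

Lemma~\ref{lem:cost} involves binomial counts, and Lemma~\ref{lem:rate} involves mixed Poisson counts. The next lemma replaces both by Poisson counts.

\begin{lemma}\label{lem:cont}
Let $Z$ be a real function of $N$. Consider two laws of $N$ at total variation distance $\delta$, both with $\E Z^4\le B$. For any detector, the two values of $\E(\E[Z|Y])^2$ differ by at most a function of $(B,\delta)$ that tends to zero with $\delta$.
\end{lemma}

\begin{proof}
Let $Z_t$ be $Z$ clipped to $[-t,t]$. Then $\|Z-Z_t\|_2\le\sqrt B/t$, and the same bound holds for the conditional expectations. Also,
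\[
\E(\E[Z_t|Y])^2=\sup_{|\phi|\le t}\E\big[2Z_t\phi(Y)-\phi(Y)^2\big].
\]
This supremum differs by at most $4t^2\delta$ between the two laws. Take $t=\delta^{-1/3}$.
\end{proof}

Inequality (\ref{eq:costbound}) is tight only when every slot holds many photons. Dark counts let us assume that this is so. For later use, we also allow some ideal counters next to $V$.

\begin{proposition}\label{prop:upper}
Let $V$ have dark counts. Put its slot channel in parallel with at most countably many single slots that have ideal counters and transmissivities $\eta_1,\eta_2,\dots$. The secret key capacity of the combination is at most
\[
\eta\,(\cM(V)+o(1))+\sum_\ell\log\frac1{1-\eta_\ell}\qquad\text{as }\eta\to0,
\]
where $o(1)$ depends only on $V$ and $\eta$.
\end{proposition}

\begin{proof}
Fix $\nu'\in\,]0,\nu_0[$. Let $V'$ be the detector $V$ with its dark count mean reduced to $\nu_0-\nu'$. Given a protocol for $V$, run it with $V'$, and let Alice add $B_i$ extra photons to slot $i$ in every use. The $B_i$ are fresh Poisson variables of mean $\nu'/\eta$, which she otherwise ignores.

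The extra photons split into two independent Poisson parts. Bob's part restores the missing dark counts. Eve's part is independent noise that she could have added herself. So the new protocol is as secure as the old one. By Lemmas~\ref{lem:aux} and~\ref{lem:cost}-a), it remains to bound $\sup_a\E\,c(a+B)$, where $c$ is the cost for $V'$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $\eta B_i>\nu'-\eta^{1/4}$ for all $i$. Since (\ref{eq:costbound}) gives $c=\cO(k^2\eta)$ for every input, the complementary event contributes $o(\eta)$. On the main event, put $a'=a+B$ and $\mu_i=\eta a_i'+\eta^{1/4}>\nu'$. Then $\min_ia'_i\to\infty$ uniformly, so the error term in the bracket of (\ref{eq:costbound}) is $o(1)$.

A binomial law with success probability $\eta$ is within $\eta$ of the Poisson law of the same mean, in total variation~\cite{BH}. Hence $W(\cdot|a')$ is within $k(\eta+\eta^{1/4})$ of the Poisson law of mean $\mu$. Under both laws, $Z=(N_i-\mu_i)/\sqrt{\mu_i}$ has fourth moment bounded in terms of $\nu'$. Also, $\Var(N_i)/\mu_i\to1$ uniformly. Lemma~\ref{lem:cont} now gives, uniformly in $a$,
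\[
c(a')\le\eta\,(\tau_{V'}(\mu)+o(1)).
\]

Finally, let $\lambda_i=\mu_i+\nu_0-\nu'>\nu_0$. Let $\rho_i^0$ be the value of $\rho_i$ for $V_0$ with Poisson inputs of mean $\lambda$. Given the total count in slot $i$, the conditional mean of its signal part is the fraction $\mu_i/\lambda_i$ of that count. Consequently,
\[
\tau_{V'}(\mu)=\sum_i\frac{\mu_i}{\lambda_i}\rho_i^0,
\qquad
\tau_V\big((\mu_i-\nu')_i\big)=\sum_i\frac{\mu_i-\nu'}{\lambda_i}\rho_i^0.
\]
Thus $\tau_{V'}(\mu)\le\cM(V)+k\nu'/\nu_0$. Since $\nu'$ can be arbitrarily small, the result follows.
\end{proof}

\begin{theorem}\label{th:general}
For every detector $V$ with finitely many slots that has dark counts,
\[
\lim_{\eta\to0}\frac{C_V(\eta)}{\eta}=\cM(V).
\]
Reverse reconciliation with the source of Section~\ref{sec:rate} comes arbitrarily close to this limit.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bound. For the lower bound, fix $\mu$. As $\eta\to0$, the law of $N$ in Lemma~\ref{lem:rate} tends in total variation to the Poisson law of mean $\mu$. It has mean $\mu$ and bounded fourth moments. Lemmas~\ref{lem:rate} and~\ref{lem:cont} give $\liminf C_V(\eta)/\eta\ge\tau_V(\mu)$. Take the supremum over $\mu$.
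\end{proof}

For example, take one slot and an on-off detector with dark count mean $\nu_0>0$. It clicks with probability $q=1-e^{-\mu-\nu_0}$, and $\E[N|Y]$ equals $\mu/q$ after a click and $0$ otherwise. Its capacity is therefore asymptotic to $\eta\max_{\mu>0}\mu/(e^{\mu+\nu_0}-1)$.

\subsection{Detectors with Gaussian Jitter}

We return to the frame channel and choose the time unit so that $\sigma=1$. Emission times are now continuous. We cannot simply round them, because a bright enough source makes any rounding error visible to Bob. Instead, we use an exact decomposition of the jitter.

\begin{lemma}\label{lem:labels}
Let $0<w\le1$ and $L\ge1$. There are countably many densities $g_i$, each supported on a unit interval, and probability vectors $(\pi_i(x))_i$ such that
\[
f_w(z-x)=\sum_i\pi_i(x)\,g_i(z),\qquad x\in[0,L].
\]
The numbers $\bar\pi_i=\sup_x\pi_i(x)$ are positive and satisfy $\sum_i\sqrt{\bar\pi_i}<\infty$. For fixed $w$, the part of this sum coming from intervals at distance at least $\sqrt L$ from $[0,L]$ tends to zero as $L\to\infty$.
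\end{lemma}

\begin{proof}
Let $Z\sim\mathcal{N}(x,w^2)$ and $\ell=\lfloor Z\rfloor$. Given $Z$, draw a Poisson variable $m$ of mean $x(Z-\ell)/w^2$. Use $i=(\ell,m)$ as the label, and let $\pi_i(x)$ be its probability. For $z\in[\ell,\ell+1[$, the joint density of $(Z,m)$ factors as
\[
\left[e^{(x\ell-x^2/2)/w^2}\frac{x^m}{w^{2m}\,m!}\right]\cdot f_w(z)\,(z-\ell)^m.
\]
So the density $g_i$ of $Z$ given the label does not depend on $x$. If $r_\ell$ is the distance from $[\ell,\ell+1]$ to $[0,L]$, then
\[
\bar\pi_{(\ell,m)}\le e^{-r_\ell^2/(2w^2)}\min\big\{1,(L/w^2)^m/m!\big\}.
\]
The minimum is at most $4^{-m}$ for $m\ge4eL/w^2$. Hence $\sum_m\bar\pi_{(\ell,m)}^{1/2}=\cO(L/w^2)\,e^{-r_\ell^2/(4w^2)}$. Summing over $\ell$ proves both claims about the sum.
\end{proof}

Put $s=\sqrt{1-w^2}$ and $h_i=f_s*g_i$, with $h_i=g_i$ if $w=1$. Then $f_1(y-x)=\sum_i\pi_i(x)h_i(y)$. The next lemma turns the labels into slots.

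\begin{lemma}\label{lem:simulate}
Let $\kappa_i>0$ satisfy $\sum_i\kappa_i\pi_i(x)\le1$ on $[0,L]$. Consider parallel slots, one for each label, with transmissivities
\begin{equation}\label{eq:etai}
\eta_i=\frac{\eta}{\eta+(1-\eta)\kappa_i},
\qquad\text{so that}\qquad
\log\frac1{1-\eta_i}\le\frac{\eta}{(1-\eta)\kappa_i}.
\end{equation}
In any protocol, a frame can be replaced by $\lceil T/L\rceil$ uses of these slots without loss of security. From each use, Bob needs only the unordered set obtained by giving every photon received in slot $i$ an independent time with density $h_i$.
\end{lemma}

\begin{proof}
Cut the frame into blocks of length at most $L$, and assign one use to each block. For a photon at position $x$ in its block, Alice chooses slot $i$ with probability $(\eta+(1-\eta)\kappa_i)\pi_i(x)$. These probabilities sum to at most one. With the remaining probability, she drops the photon.

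The photon then reaches Bob at time $y$ with density $\eta\sum_i\pi_i(x)h_i(y)=\eta f_1(y-x)$. Bob shifts and merges the blocks, adds dark counts, discards times outside the frame, and applies the downtime. This reproduces his original output.

The photon reaches Eve in slot $i$ with probability $(1-\eta)\kappa_i\pi_i(x)$. The original Eve knows the exact times of her photons. She can produce counts with the same joint law by putting each photon in slot $i$ with probability $\kappa_i\pi_i(x)$ and dropping it otherwise. So the new Eve is a degraded version of the original one.
\end{proof}

\begin{proposition}\label{prop:allloss}
There is an absolute constant $K_1$ such that, for all $\eta\in\,]0,1[$, $T,\sigma>0$, and $\nu,d\ge0$,
\[
C(\eta,T)\le K_1\,\frac{\eta}{1-\eta}\,\Big\lceil\frac T\sigma\Big\rceil.
\]
\end{proposition}

\begin{proof}
Take $w=L=1$, $\Sigma=\sum_i\sqrt{\bar\pi_i}$, and $\kappa_i=1/(\Sigma\sqrt{\bar\pi_i})$. Give Bob ideal counters in Lemma~\ref{lem:simulate}. By Lemma~\ref{lem:cost}-a) and (\ref{eq:etai}), one use costs at most $\Sigma^2\eta/(1-\eta)$. Apply Lemma~\ref{lem:aux}.
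\end{proof}

To find the exact coefficient, we must show that no intensity profile asymptotically beats a constant one. The inequality behind this is a continuous relative of the bound of spread by magnitude for positive definite kernels~\cite{Willerton,LM}. We prove it directly.

\begin{lemma}\label{lem:flat}
Fix $s>0$. Uniformly over nonzero finite measures $m$ supported on an interval $I$ of length $L\to\infty$,
\[
\int_\R\frac{(f_s^2*m)(y)}{(f_s*m)(y)}\,dy\le\frac{L+o(L)}{2\sqrt\pi\,s}.
\]
\end{lemma}

\begin{proof}
The integrand is at most $f_s(\mathrm{dist}(y,I))$, so the complement of $I$ contributes at most $1$. Let $h=f_{s/\sqrt2}$. Then $f_s^2=h/(2\sqrt\pi s)$ and $f_s=h*h$. Put $u=h*m$, $v=h*u$, and $\omega=1_I\,u/v$. We must bound the finite number $\Omega=\int\omega$.

The inequality $2/(v(y)v(z))\le v(y)^{-2}+v(z)^{-2}$ and the symmetry of $h$ give
\[
\|f_{s/2}*\omega\|_2^2=\iint\omega(y)\,h(y-z)\,\omega(z)\,dy\,dz
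\le\iint_{I\times I}\frac{u(y)}{v(y)^2}\,h(y-z)\,u(z)\,dz\,dy\le\Omega.
\]
The function $f_{s/2}*\omega$ has mass at least $(1-o(1))\Omega$ within distance $\sqrt L$ of $I$. By the Cauchy--Schwarz inequality, $(1-o(1))\Omega^2\le(L+2\sqrt L)\,\Omega$.
\end{proof}

\begin{theorem}\label{th:jitter}
Fix a jitter $\sigma>0$, a dark count rate $\nu>0$, and a downtime $d\ge0$. As $\eta\to0$ and $T\to\infty$, with no relation required between them,
\begin{equation}\label{eq:main}
\big(\sqrt{1+\nu d}-\sqrt{\nu d}\,\big)^2-o(1)\ \le\ \frac{2\sqrt\pi\,\sigma}{\eta}\cdot\frac{C(\eta,T)}{T}\ \le\ 1+o(1).
\end{equation}
In particular, for $d=0$ the secret key capacity per second is asymptotic to $\eta/(2\sqrt\pi\sigma)$.
\end{theorem}

\begin{proof}
We keep the time unit in which $\sigma=1$.

\emph{Upper bound.} Fix $\epsilon,w\in\,]0,1[$ and a large $L$. By Lemma~\ref{lem:labels}, there is a finite set $\cS$ of labels with $\sum_{i\notin\cS}\sqrt{\bar\pi_i}\le\epsilon$ whose densities $g_i$ are supported on $[-\sqrt L-1,L+\sqrt L+1]$. Apply Lemma~\ref{lem:simulate} with
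\[
\kappa_i=1-\epsilon\quad(i\in\cS),\qquad\kappa_i=\bar\pi_i^{-1/2}\quad(i\notin\cS).
\]
Give Bob ideal counters outside $\cS$. By (\ref{eq:etai}), their total cost is at most $\epsilon\eta/(1-\eta)$. The slots in $\cS$ share the transmissivity $(1+o(1))\eta/(1-\epsilon)$.

On $\cS$, let the detector $V$ add dark counts of mean $\nu_0$ to each slot and output the unordered set of times, drawn with the densities $h_i$. The periodization of $h_i=f_s*g_i$ is bounded. Since $\nu>0$, we can choose $\nu_0>0$ with
\[
\nu_0\sum_{i\in\cS}\sum_{t\in\Z}h_i(y-tL)\le\nu\qquad\text{for all }y.
\]
Bob then supplies only the remaining dark counts, and the simulation stays exact. Note that $V$ depends neither on $\eta$ nor on $T$. Proposition~\ref{prop:upper} gives
\begin{equation}\label{eq:blocks}
C(\eta,T)\le\Big\lceil\frac TL\Big\rceil\,\eta\left[\frac{\cM(V)}{1-\epsilon}+\epsilon+o(1)\right].
\end{equation}

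For Poisson inputs of mean $\mu$, the output of $V$ is a Poisson process of intensity $\Lambda=\sum_{i\in\cS}(\mu_i+\nu_0)h_i$. We have $\E[N_i|Y]=\sum_{y\in Y}\mu_ih_i(y)/\Lambda(y)$, whose variance is $\int\mu_i^2h_i^2/\Lambda$. Jensen's inequality gives $h_i^2\le f_s^2*g_i$. With $m=\sum_{i\in\cS}\mu_ig_i$, it follows that
\[
\tau_V(\mu)=\int\frac{\sum_i\mu_ih_i^2}{\Lambda}\le\int\frac{f_s^2*m}{f_s*m}.
\]
By Lemma~\ref{lem:flat}, $\cM(V)\le(L+o(L))/(2\sqrt\pi s)$. Divide (\ref{eq:blocks}) by $\eta T$ and take the upper limit as $\eta\to0$ and $T\to\infty$. Then let $L\to\infty$, and finally let $\epsilon,w\to0$.

\emph{Lower bound.} Fix $\lambda,\delta>0$ and write $f=f_1$. Use the source of Section~\ref{sec:rate}, with one slot at each time $x\in\delta\Z\cap[0,T]$ and all means equal to $\mu=\lambda\delta$. Define
\[
\Lambda^*=\nu+\mu\sup_y\sum_{x\in\delta\Z}f(y-x),
\qquad
G_*=\mu\inf_y\sum_{x\in\delta\Z}f(y-x)^2.
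\]
Given $\Theta$, the jittered photons and the dark counts form a Poisson process $\Pi$ of intensity $\Lambda_\Theta(y)=\nu+\sum_x\Theta_xf(y-x)$. Its mean $\bar\Lambda(y)$ is at most $\Lambda^*$, and
\begin{equation}\label{eq:close}
\|\Theta_x-\mu\|_2=\mu/\sqrt M,\qquad\|\Lambda_\Theta(y)-\bar\Lambda(y)\|_2\le\Lambda^*/\sqrt M.
\end{equation}
Below, $o(1)$ refers to $\eta\to0$ and is uniform in $x$ and $T$.

Let $\alpha(y)$ indicate that $y\in[0,T]$ and that the detector is ready just before $y$. This process is predictable and is determined by $Y$. Hence
\[
\phi_x=\int f(y-x)\,\alpha(y)\,\big[\Pi(dy)-\bar\Lambda(y)\,dy\big]
\]
is a function of $Y$. By (\ref{eq:close}), replacing $\bar\Lambda$ with $\Lambda_\Theta$ changes it by $o(1)$ in $L^2$. Given $\Theta$, the result is an integral against a compensated Poisson process. So is $N_x-\Theta_x$, for the subprocess of intensity $\Theta_xf(y-x)$. Put $F_x=\int f(y-x)^2\,\E\alpha(y)\,dy$. The It\^o isometry and (\ref{eq:close}) give
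\[
\E[(N_x-\mu)\phi_x]=\mu F_x+o(1),\qquad\E\phi_x^2\le\Lambda^*F_x+o(1).
\]
For every real $t$, we have $\Var(\E[N_x|Y])\ge2t\,\E[(N_x-\mu)\phi_x]-t^2\E\phi_x^2$. Taking $t=\mu/\Lambda^*$ yields
\begin{equation}\label{eq:perslot}
\frac{\Var(\E[N_x|Y])}{\mu}\ge\frac{\mu F_x}{\Lambda^*}-o(1).
\end{equation}

Let $T_0=\int\E\alpha(y)\,dy$ be the mean time for which the detector is ready. The mean number of recorded events is $\E\int\alpha\Lambda_\Theta\le\Lambda^*T_0+o(1)T$. Each disables the detector for at most $d$, so
\[
\frac{T_0}{T}\ge\frac1{1+d\Lambda^*}-o(1).
\]
Also, $\sum_x\mu F_x\ge G_*T_0-\cO(1)$, where the last term accounts for the lattice points outside the frame. Summing (\ref{eq:perslot}) in Lemma~\ref{lem:rate} gives
\[
\liminf\frac{C(\eta,T)}{\eta T}\ge\frac{G_*}{\Lambda^*(1+d\Lambda^*)}.
\]
As $\delta\to0$, the right side tends to
\[
\frac1{2\sqrt\pi}\cdot\frac{\lambda}{(\lambda+\nu)(1+d(\lambda+\nu))}.
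\]
For $d=0$, let $\lambda\to\infty$. For $d>0$, take $\lambda=\sqrt{\nu^2+\nu/d}$, which makes the second factor equal to $(\sqrt{1+\nu d}-\sqrt{\nu d})^2$.
\end{proof}

\subsection{A Summary of High-Loss Limits}

The factor on the left of (\ref{eq:main}) is at least $1-2\sqrt{\nu d}$, so the bounds nearly coincide when $\nu d$ is small. Table~\ref{tab:limits} gives three examples. In the high-loss limit, the jitter sets the capacity. A bright source overcomes the dark counts, and downtime matters only because it limits the usable brightness.

\begin{table}[h]
\centering
\caption{Bounds of Theorem~\ref{th:jitter} on the limiting capacity per second, divided by $\eta$.}
\label{tab:limits}
\begin{tabular}{|c|c|c|c|c|}\hline
Jitter $\sigma$ & Dark counts $\nu$ & Downtime $d$ & Lower bound & Upper bound\\ \hline\hline
10 ps & 100 per s & 20 ns & 40.5 Gbit/s & 40.7 Gbit/s\\ \hline
30 ps & 1000 per s & 50 ns & 13.3 Gbit/s & 13.6 Gbit/s\\ \hline
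150 ps & 1000 per s & 10 $\mu$s & 2.22 Gbit/s & 2.72 Gbit/s\\ \hline
\end{tabular}
\end{table}

For comparison, place one pair in every frame and use the small-noise formula of~\cite{BS}, which includes jitter at Alice. The resulting estimate is $\frac\eta T\log\frac{T}{\sigma\sqrt{4\pi e}}$ nats per second. Its maximum over $T$ is $e^{-3/2}\approx0.22$ times $\eta/(2\sqrt\pi\sigma)$.

%%------------------------------------------------------------------
\section{Conclusions}

We determined, to first order in the transmissivity, the two-way secret key capacity of a lossy channel that ends in any finite-slot photodetector with trusted noise and dark counts. To this order, interactive discussion gains nothing over reverse reconciliation once the source is optimized. With Gaussian jitter, dark counts, no downtime, and long frames, the detector is worth $1/(2\sqrt\pi\sigma)$ optical modes per second, however much bandwidth and power the source has.

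Several questions remain. The sharp upper bound uses dark counts and comes with no explicit convergence rate. For $\nu=0$ or moderate loss, we have only the bound of Proposition~\ref{prop:allloss}. We do not know the exact factor in (\ref{eq:main}) for $d>0$. Finally, the achievable rates assume exact photon counting by Alice and a passive Eve. Reaching them under active attacks would require tests in a conjugate basis, which we have not analyzed.

%%------------------------------------------------------------------
\end{document}
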